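\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[boxed]{algorithm2e}

\newcommand{\ac}{\mathcal{A}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{Pooling Sampled Active Sets:\\
Size-Independent Learning for Sparse Convex Programs\\
with Weakly Dependent Inputs and Bounded Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operators of large engineered systems solve one optimization model many times with changing inputs, and past solutions reveal which constraints tend to matter. Methods that learn whole active sets from these solutions need a few active sets to carry most of the probability. In a large system it can take exponentially many. We show that this obstacle can be avoided by pooling the sampled active sets into one relaxation and accepting a small error per variable.
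We consider convex programs on a bounded domain in which each removable constraint involves at most $k$ variables, the inputs are weakly dependent, each random limit comes close to its tightest value with non-negligible probability, and the multipliers per variable are bounded in mean square. For these programs, the union of the active sets of $M$ samples has an expected optimality gap of at most $\epsilon$ per variable, where for fixed $k$ the number $M$ is polynomial in $1/\epsilon$ and the regularity parameters. It does not depend on the number of variables, constraints or active sets. For strongly convex objectives, the optimal solution is also recovered with small mean-square error per variable.
The proof rests on a recurrence theorem for weakly dependent random vectors. We give a stopping rule, and examples which show that sparsity, weak dependence and the multiplier bound are each needed. As a by-product, stochastic matching in bipartite graphs with edge probabilities at least $p$ has a $(1-\epsilon)$-approximate subgraph of maximum degree $(\epsilon p)^{-O(1)}$.
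\end{abstract}

\section{Introduction}

Power grids and other infrastructure networks are operated by re-solving an optimization problem whenever demand, supply or equipment limits change. Two features of these problems are common:
\begin{enumerate}
\item The model has far more constraints than variables. A grid with $\ell$ lines has on the order of $\ell^2$ post-contingency flow limits, and few of them bind in any one instance.
\item Each such constraint is local. A post-contingency limit involves only the monitored line and the line that fails.
\end{enumerate}
The first feature suggests learning from past instances which constraints to keep. \citet{misra} solve sampled instances, record their optimal active sets, and try each recorded set on a new instance (see also \citealp{ng,voice}). They prove that the sampling ends quickly for \emph{low-complexity} systems, where a few active sets carry most of the probability.

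Low complexity does not survive growth. If a system is made of $r$ independent areas, each with two equally likely operating modes, then it has $2^r$ equally likely active sets. \citet{misra} report benchmarks on which their algorithm does not terminate, and \citet{robson} find grids on which every one of ten thousand samples has its own active set. This leaves a basic question open: \emph{can a small number of solved instances be enough for a system of arbitrary size, even when no active set ever repeats?}

We answer this question positively, for approximate solutions, by using the second feature. We keep the sampling procedure unchanged and solve a single relaxation, which contains every constraint that was active in some sample. Pooling of this kind is used in practice \citep{xavier}. Its existing guarantees ask for exact solutions, and they grow with the number of constraints that are ever needed \citep{alabi}. Guarantees for learned exact reformulations \citep{ye} and for random constraint sampling \citep{clarkson,calafiore} are governed by a dimension of the problem.

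The difficulty lies in the constraints that are rarely active. Each is likely to be missed by the samples, yet together they may account for most of the optimal cost. In that case the pool contains few of the constraints that bind at a new input, and we must show that the constraints it does contain can stand in for them.

The closest earlier work comes from a different area. In \emph{stochastic matching} \citep{blum,assadi}, the edges of a graph appear independently with probability $p$, and one seeks a subgraph of low degree that preserves the expected size of a maximum matching. \citet{bfhr} proposed taking the union of sampled optimal matchings. \citet{bdh} proved that a degree depending only on $p$ and $\epsilon$ gives a $(1-\epsilon)$-approximation, and \citet{azarmehr} made the degree polynomial in $1/p$, with an exponent that depends on $\epsilon$. We borrow two ideas from \citet{bdh}: separating frequently used from rarely used constraints, and handling the latter through approximate independence. Their independence comes from local matching algorithms. Ours comes from the Lipschitz stability of a regularized convex program, which needs no combinatorial structure. For broader classes of stochastic packing problems, see the non-adaptive constant-factor guarantees of \citet{yamaguchi} and \citet{dughmi}.

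Our contributions are the following.\\
(i) For convex programs on a bounded domain with $k$-sparse constraints, weakly dependent inputs and bounded prices (Definition~\ref{def:regular}), we prove that a number of samples independent of system size gives a small optimality gap per variable (Theorem~\ref{thm:main}). For fixed $k$, this number is polynomial in the accuracy and regularity parameters.\\
(ii) We prove the probabilistic fact behind this result (Theorem~\ref{thm:recurrence}). In a weakly dependent random vector, after a small fraction of the coordinates is discarded, \emph{every} pattern on $k$ coordinates recurs in an independent copy with probability bounded below independently of the dimension.\\
(iii) We give a streaming algorithm that certifies the gap when a bound on its range is known (Theorem~\ref{thm:stop}), and we show that the three main assumptions are needed (Theorem~\ref{thm:limits}).\\
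(iv) For stochastic matching in bipartite graphs, we obtain a degree that is polynomial in $1/\epsilon$ and $1/p$ jointly (Corollary~\ref{cor:matching}). We know of no earlier bound of this form.

The guarantee has limits that should be stated at the outset. It concerns the error averaged over the variables, and it does not make the relaxed solution exactly feasible. It is informative when a constant fraction of the variables is affected by binding constraints, which is the setting where active sets tend to proliferate. The exponents in our bounds are large and we have not optimized them. We report no experiments.

Section~\ref{sec:model} describes the model. Section~\ref{sec:algorithm} states the results and the algorithm, and Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:applications} gives two applications, and Section~\ref{sec:conclusion} concludes.

\section{Active Set Pooling for Optimization}\label{sec:model}

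We study the parametric program
\begin{equation}\label{eq:full}
v(\omega)=\min_{x\in X}\ \bigl\{f(x,\omega)\ :\ g_j(x+d)\le b_j\quad\forall j\in[m]\bigr\},
\qquad f(x,\omega)=f_0(x)+\ip{c}{x}.
\end{equation}
The random input $\omega=(c,d,b)$ consists of a cost vector $c\in\R^n$, a disturbance $d\in\R^n$ and limits $b\in\R^m$. Any of the three may be deterministic. The set $X\subseteq[-1,1]^n$ is compact and convex, and $f_0$ is continuous and convex on $X$. The set $X$ is always enforced, and it may encode arbitrary dense constraints such as network equations. The convex functions $g_j:\R^n\to\R$ define the removable constraints. We write $|\cdot|$ for the Euclidean norm.

For every $\omega$ in the support of the input distribution, we assume that \eqref{eq:full} has an optimal solution $x^*(\omega)$ and a multiplier vector $y(\omega)\ge0$, both chosen measurably. Thus
\begin{equation}\label{eq:lagrange}
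v(\omega)\le f(x,\omega)+\sum_j y_j(\omega)\bigl(g_j(x+d)-b_j\bigr)\qquad\forall x\in X .
\end{equation}
The optimal active set $\ac^*(\omega)$ consists of the constraints that are tight at $x^*(\omega)$. It contains the support of $y(\omega)$.

\subsection{From sampled active sets to a solution}

For $S\subseteq[m]$, let $v_S(\omega)$ and $x_S(\omega)$ be the value and an optimal solution of \eqref{eq:full} when only the constraints in $S$ are kept. We measure the quality of $S$ by
\[
\Gap(S)=\frac1n\,\E_\omega\bigl[v(\omega)-v_S(\omega)\bigr].
\]
The gap is nonnegative, and it can only decrease when $S$ grows. Given i.i.d.\ samples $\omega_1,\dots,\omega_M$, the \emph{pool} is
\[
S_M=\ac^*(\omega_1)\cup\dots\cup\ac^*(\omega_M).
\]
The pooled policy returns $x_{S_M}(\omega)$ for a new input $\omega$. If each active set has at most $n$ elements, this requires one solve with at most $Mn$ removable constraints, however large $m$ is.

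\subsection{Regular systems}

We quantify weak dependence through the spread constant of \citet{abs}.

\begin{defn}\label{def:spread}
A random vector $Z$ has \emph{spread at most $s$} if $\Var\varphi(Z)\le s^2$ for every $1$-Lipschitz function $\varphi$.
\end{defn}

The Poincar\'e inequality and its tensorization \citep{bgl} give the following bounds in every dimension. A normal vector with covariance $\Sigma\preceq s^2I$ has spread at most $s$. Independent uniform variables on intervals of length $a$ have spread at most $a/\pi$, and independent standard exponential variables have spread at most $2$. An $L$-Lipschitz map multiplies the bound by at most $L$, so linear mixing and clipping are allowed.

\begin{defn}\label{def:regular}
Let $k\ge1$ be an integer, $\sigma,\Lambda\ge1$ and $p\in(0,1]$. The system \eqref{eq:full} is \emph{$(k,\sigma,p,\Lambda)$-regular} if the following conditions hold.
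\begin{enumerate}
\item[(R1)] \emph{Sparse constraints.} Each $g_j$ depends only on a nonempty set $T_j$ of at most $k$ coordinates, and is $1$-Lipschitz in the maximum norm.
\item[(R2)] \emph{Weakly dependent inputs.} The vector $(c,d)$ has spread at most $\sigma$. The limits $b_j\in[0,1]$ are independent of each other and of $(c,d)$, and $\p(b_j\le t)\ge pt$ for all $t\in[0,1]$.
\item[(R3)] \emph{Bounded prices.} The local prices $\lambda_u=\sum_{j:\,u\in T_j}y_j$ satisfy $\frac1n\,\E\sum_{u=1}^n\lambda_u^2\le\Lambda^2$.
\end{enumerate}
\end{defn}

The condition on $b_j$ allows fixed limits ($b_j=0$, with the constant absorbed in $g_j$), uniformly distributed limits, and constraints that are switched on with probability at least $p$. There is no restriction on $m$, or on the number of constraints in which a variable appears. Regular systems need not have low complexity. For example, minimizing $|x|^2/2$ over $[-1,1]^n$ subject to $x_u+d_u\le0$ for all $u$, with $d$ uniform on $[-1,1]^n$, is $(1,1,1,1)$-regular and has $2^n$ equally likely active sets.

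\section{Algorithm to learn relevant constraints}\label{sec:algorithm}

A weakly dependent vector in high dimension almost never comes close to an independent copy of itself. A sparse constraint, however, sees only $k$ coordinates. Our first theorem says that what it sees is likely to be seen again.

\begin{thm}\label{thm:recurrence}
Let $Z\in\R^n$ have spread at most $s$, and let $Z'$ be an independent copy. Let $\gamma,\eta>0$, let $k\ge1$ be an integer, and let $D\ge\max\{4,k,s/\gamma,1/\eta\}$. There is a measurable map $z\mapsto B(z)\subseteq[n]$ such that
\begin{enumerate}
\item[(a)] $\p(u\in B(Z))\le\eta$ for every coordinate $u$;
\item[(b)] for every $z\in\R^n$ and every $T\subseteq[n]\setminus B(z)$ with $|T|\le k$,
\[
\p\bigl(|Z'_u-z_u|\le2\gamma\ \ \forall u\in T\bigr)\ \ge\ D^{-8^k}.
\]
\end{enumerate}
\end{thm}

The point is that (b) holds for all sets $T$ at once. It therefore applies to the constraints that turn out to be active, although these are selected by the input itself.

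\subsection{Sample complexity of pooling}

The following is our main result.

\begin{thm}\label{thm:main}
Suppose that the system is $(k,\sigma,p,\Lambda)$-regular. Let $\epsilon\in(0,1]$ and
\[
M\ \ge\ M(\epsilon):=\Bigl\lceil\Bigl(\frac{18k\sigma}{p\,\epsilon}\Bigr)^{18\cdot 8^k}\Bigr\rceil .
\]
Then $\E\Gap(S_M)\le\epsilon\Lambda$. If in addition $f_0$ is $\nu$-strongly convex, then
\begin{equation}\label{eq:solution}
\frac1n\,\E\,|x_{S_M}(\omega)-x^*(\omega)|^2\le\frac{2\epsilon\Lambda}{\nu}.
\end{equation}
Both statements remain true if each $\ac^*(\omega_i)$ is replaced by the support of $y(\omega_i)$.
\end{thm}

Inequality \eqref{eq:solution} also controls the violation of the dropped constraints. By (R1), a constraint that is violated by more than $\theta$ involves a coordinate in which $x_{S_M}$ and $x^*$ differ by more than $\theta$. The expected fraction of such coordinates is at most $2\epsilon\Lambda/(\nu\theta^2)$.

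\subsection{Streaming algorithm for pooling active sets}

An operator need not know the regularity parameters, nor draw $M(\epsilon)$ samples. The algorithm \emph{PoolConstraints} follows the windowed design of \citet{misra}. It stops on the observed gap instead of the rate at which new active sets appear. Its inputs are a target gap $\alpha>0$, a failure probability $\delta\in(0,1)$, and a number $\Delta>0$ such that $v-v_\emptyset\le\Delta n$ almost surely.

\begin{algorithm}[H]
\SetAlgoLined
\KwData{$\alpha,\delta,\Delta$}
Set $S=\emptyset$ and $W_0=\lceil 8\Delta^2\alpha^{-2}\ln(4/\delta)\rceil$\;
\For{$i=0,1,2,\dots$}{
Draw a window of $2^iW_0$ new samples, and compute $v$, $v_S$ and $\ac^*$ for each\;
\If{the window average of $(v-v_S)/n$ is at most $3\alpha/4$}{\Return $S$\;}
Add the active constraints of all samples in the window to $S$\;
}
\caption{PoolConstraints}
\end{algorithm}

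\begin{thm}\label{thm:stop}
Suppose that $v-v_\emptyset\le\Delta n$ almost surely. The probability that \emph{PoolConstraints} returns a set with $\Gap(S)>\alpha$ is at most $\delta$. If the system is also $(k,\sigma,p,\Lambda)$-regular, then with probability at least $1-\delta$ the algorithm returns a set with $\Gap(S)\le\alpha$ after at most
\[
4\,M\bigl(\min\{1,\alpha/(4\Lambda)\}\bigr)\,\lceil\log_2(3/\delta)\rceil+3W_0
\]
samples.
\end{thm}

\subsection{Systems that need many samples}

The degree of the polynomial in Theorem~\ref{thm:main} must grow with $k$. The bound on the spread cannot be dropped, and the mean square in (R3) cannot be replaced by a mean.

\begin{thm}\label{thm:limits}
\begin{enumerate}
\item[(a)] For $k\ge2$ and $0<\epsilon<1/(16k^2)$, there is a $(k,1,1,1)$-regular system with $\E\Gap(S_M)>\epsilon$ whenever $M\le\frac12(16k^2\epsilon)^{-(k-1)/2}$.
\item[(b)] For every $n=2^r$ with $r\ge1$, there is a system that satisfies Definition~\ref{def:regular} with $k=2$ and $p=\Lambda=1$, except for the bound on the spread, and has $\E\Gap(S_M)\ge(1-M/\log_2n)/32$.
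\item[(c)] For every large even $n$, there is a system that satisfies (R1) and (R2) with $k=2$ and $\sigma=p=1$, has $\frac1n\sum_u\lambda_u=2$, and has $\E\Gap(S_M)\ge1/8$ whenever $M\le n^{1/4}$.
\end{enumerate}
\end{thm}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:recurrence}}

\paragraph{Patterns.}
Divide the real line into cells $I_a=[a\gamma,(a+1)\gamma)$ for $a\in\mathbb Z$, and let
\[
\psi_a(t)=\bigl(1-\dist(t,I_a)/\gamma\bigr)_+ .
\]
Each $\psi_a$ is $(1/\gamma)$-Lipschitz and equals $1$ on $I_a$, and $\sum_a\psi_a=2$. A \emph{pattern} $P$ is a nonempty set of at most $k$ pairs $(u,a)$ with distinct coordinates $u$. A point $z$ \emph{shows} $P$ if $z_u\in I_a$ for all $(u,a)\in P$. Define
\[
F_P(z)=\prod_{(u,a)\in P}\psi_a(z_u),\qquad \pi(P)=\E F_P(Z).
\]
The probability that $Z$ shows $P$ is at most $\pi(P)$.

Put $\rho_t=D^{-8^t}$, and note that $\rho_t\le\rho_i\rho_{t-i}/2$ for $0<i<t$. Call $P$ \emph{rare} if $\pi(P)<\rho_{|P|}$, and \emph{minimal} if it is rare and none of its proper subpatterns is rare. Let $B(z)$ be the set of coordinates that belong to a minimal pattern shown by $z$.

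To prove (b), let $T$ be nonempty and disjoint from $B(z)$, and let $P$ be the pattern that $z$ shows on $T$. Every rare pattern contains a minimal one, so $P$ is not rare. If $F_P(Z')>0$, then $|Z'_u-z_u|\le2\gamma$ on $T$. The probability in (b) is therefore at least $\pi(P)\ge\rho_k$.

For (a), fix $u$ and $t\in[k]$. We show that $Z$ shows a minimal pattern of size $t$ through $u$ with probability at most $D^{-2}$. Summing over $t$ then gives $\p(u\in B(Z))\le k/D^2\le\eta$.

\paragraph{Patterns of size one.}
By Chebyshev's inequality, $|Z_u-\E Z_u|>2Ds$ has probability at most $1/(4D^2)$. The remaining interval meets at most $4D^2+2\le5D^2$ cells, and each rare cell has probability less than $D^{-8}$. The total is at most $1/(4D^2)+5D^{-6}\le D^{-2}$.

\paragraph{Patterns of size $t\ge2$.}
We count minimal patterns by the sunflower argument of \citet{erdos}. Since $\sum_a\psi_a=2$, each coordinate carries at most $2D^8$ non-rare patterns of size one. Only these can occur inside a minimal pattern of size $t$. Let $N_i$ be the largest number of minimal patterns of size $t$ that contain a common pattern of size $i$. Then $N_t=1$.

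Fix a pattern $C$ of size $i<t$ that lies in some minimal pattern of size $t$. Among the minimal patterns of size $t$ that contain $C$, choose a maximal collection $P_1,\dots,P_\ell$ whose petals $P_h\setminus C$ use pairwise disjoint sets of coordinates. Neither $C$ nor any petal is rare, so
\[
\Cov\bigl(F_C(Z),F_{P_h\setminus C}(Z)\bigr)=\pi(P_h)-\pi(C)\,\pi(P_h\setminus C)\le-\tfrac12\rho_i\rho_{t-i}.
\]
The function $\sum_hF_{P_h\setminus C}$ depends on at most $k\ell$ coordinates and is $(1/\gamma)$-Lipschitz in each, because the petals are disjoint. It is thus $(\sqrt{k\ell}/\gamma)$-Lipschitz, and its variance is at most $k\ell s^2/\gamma^2$. Also $\Var F_C(Z)\le1/4$. Summing the covariances and applying Cauchy--Schwarz gives
\[
\tfrac12\,\ell\,\rho_i\rho_{t-i}\le\tfrac12\sqrt{k\ell}\,s/\gamma,
\qquad\text{so}\qquad
\ell\le D^3(\rho_i\rho_{t-i})^{-2}.
\]
By maximality, every minimal pattern of size $t$ that contains $C$ also uses one of the at most $k\ell$ coordinates of these petals. Hence
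\[
N_i\le k\ell\cdot2D^8\cdot N_{i+1}\le D^{13}(\rho_i\rho_{t-i})^{-2}N_{i+1},
\]
and therefore
\[
N_1\le D^{13(t-1)}\prod_{i=1}^{t-1}\rho_i^{-4}=D^{13(t-1)+4(8^t-8)/7}.
\]
At most $2D^8N_1\le D^9N_1$ minimal patterns of size $t$ pass through $u$, and $Z$ shows each with probability less than $D^{-8^t}$. Finally,
\[
9+13(t-1)+\tfrac47(8^t-8)-8^t\le-2\qquad\text{for all }t\ge2 . \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

We introduce an auxiliary problem, used only in the analysis, in which each constraint is penalized according to its expected multiplier. Its solution $\tilde x$ is a Lipschitz function of the inputs, so Theorem~\ref{thm:recurrence} applies. We then show that, up to small errors in expectation, $v\le f(\tilde x,\omega)\le v_{S_M}$.

Dividing the objective by $\Lambda\ge1$ divides $y$ and $c$ by $\Lambda$ and does not increase the spread. We may therefore assume $\Lambda=1$. Let $q_j=\E y_j$ and $Y=\sum_jy_j$. Since each $T_j$ is nonempty, (R3) gives
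\begin{equation}\label{eq:prices}
\E\sum_u\lambda_u^2\le n,\qquad \E\sum_jy_j^2\le n,\qquad \E Y=\sum_jq_j\le n .
\end{equation}
Fix the constants
\[
\gamma=\frac{\epsilon}{18},\qquad D=\frac{k\sigma}{p\gamma^6},\qquad \rho=D^{-8^k},\qquad \tau=\frac{\rho\,p\,\gamma^7}{12},\qquad u_0=\frac{p\gamma}{2},\qquad \kappa=\gamma u_0 .
\]

\paragraph{Step 1: Smoothing the limits.}
Write $b_j=Q_j(U_j)$, where $Q_j$ is the quantile function of $b_j$ and the $U_j$ are uniform on $[0,1]$, independent of each other and of $(c,d)$. Extend $Q_j$ by $1$ to the right of $1$. By (R2), $Q_j(t)\le t/p$. Define
\[
\tilde b_j=\frac1\kappa\int_0^\kappa Q_j(U_j+t)\,dt .
\]
Then $b_j\le\tilde b_j\le1$, and $\tilde b_j$ is a $(1/\kappa)$-Lipschitz function of $U_j$. Moreover,
\begin{equation}\label{eq:tight}
U_j\le u_0\quad\Longrightarrow\quad\tilde b_j\le(u_0+\kappa)/p\le\gamma .
\end{equation}

We claim that
\begin{equation}\label{eq:smooth}
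\E\bigl[y_j(\tilde b_j-b_j)\bigr]\le2\gamma q_j .
\end{equation}
Take two inputs $\omega,\omega'$ that differ only in the $j$th limit. Inserting $x^*(\omega')$ into \eqref{eq:lagrange} gives $v(\omega)\le v(\omega')+y_j(\omega)(b_j'-b_j)$. Adding the symmetric inequality shows that $y_j$ is nonincreasing in $b_j$. Hence $t\mapsto\E[y_j\mid U_j=t]$ is nonincreasing with integral $q_j$, and so it is at most $q_j/u_0$ for $t>u_0$. By \eqref{eq:tight}, the event $U_j\le u_0$ contributes at most $\gamma q_j$ to the left side of \eqref{eq:smooth}. Its complement contributes at most
\[
\frac{q_j}{u_0}\int_0^1\bigl(Q_j(t+\kappa)-Q_j(t)\bigr)dt\le\frac{q_j\kappa}{u_0}=\gamma q_j .
\]

\paragraph{Step 2: The auxiliary problem.}
Call $j$ \emph{heavy} if $q_j>\tau$ and \emph{light} otherwise. Define the deterministic weights
\[
w_j=\begin{cases}\gamma^{-4}&\text{if $j$ is heavy},\\ \gamma^3q_j/\tau&\text{if $j$ is light}.\end{cases}
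\]
All weights are at most $\gamma^{-4}$, the light weights are at most $\gamma^3$, and $w_j\le\beta q_j$ with $\beta=\gamma^{-4}/\tau$. The first of these bounds does not involve $\tau$, which is what keeps the choice of $\tau$ from being circular.

Let $H$ be the convex function with $H(0)=0$ and $H'(t)=\min\{t_+,1\}$. Let $(\tilde x,\tilde z)$ be the unique minimizer over $X\times\R^n$ of
\[
G(x,z)=f(x,\omega)+\frac\gamma2|x|^2+\frac1{2\gamma^2}|x+d-z|^2+\sum_jw_jH\bigl(g_j(z)-\tilde b_j\bigr).
\]
Write
\[
r=\tilde x+d-\tilde z,\qquad t_j=g_j(\tilde z)-\tilde b_j,\qquad h_j=H'(t_j)\in[0,1].
\]
Both $\tilde x$ and $x^*$ lie in $[-1,1]^n$, and $x^*$ is feasible. By (R1),
\begin{equation}\label{eq:two}
g_j(\tilde x+d)-b_j\le2 .
\end{equation}
So \eqref{eq:lagrange} gives $f(\tilde x,\omega)\ge v-2Y$. On the other hand, $G(\tilde x,\tilde z)\le G(x^*,x^*+d)\le v+\gamma n/2$. Subtracting and using \eqref{eq:prices}, we obtain
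\begin{equation}\label{eq:budget}
\E|r|^2\le6\gamma^2n,\qquad \E\sum_jw_jH(t_j)\le3n .
\end{equation}

\paragraph{Step 3: Stability of the auxiliary solution.}
Since $H$ is continuously differentiable and nondecreasing, $(\tilde x,\tilde z)$ also minimizes the convex function
\[
L(x,z)=f(x,\omega)+\frac\gamma2|x|^2+\frac1{2\gamma^2}|x+d-z|^2+\sum_jw_jh_jg_j(z),
\]
in which the $h_j$ are held fixed. Consider two values of $(c,d,\tilde b)$, and let $\Delta$ denote the difference of any quantity between them. Each of the two functions $L$ is a convex function plus the displayed quadratic terms. Evaluate each at the minimizer of the other, and add the two quadratic growth inequalities. This gives
\[
\gamma|\Delta\tilde x|^2+\frac{|\Delta\tilde x-\Delta\tilde z|^2}{\gamma^2}
\le-\ip{\Delta c}{\Delta\tilde x}-\frac{\ip{\Delta d}{\Delta\tilde x-\Delta\tilde z}}{\gamma^2}-\sum_jw_j\,\Delta h_j\,(\Delta t_j+\Delta\tilde b_j).
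\]
The function $H'$ is nondecreasing and $1$-Lipschitz, so $\Delta h_j\Delta t_j\ge(\Delta h_j)^2$. Thus $-\Delta h_j(\Delta t_j+\Delta\tilde b_j)\le(\Delta\tilde b_j)^2/4$. Applying Young's inequality to the two inner products yields
\[
\frac\gamma2|\Delta\tilde x|^2+\frac{|\Delta\tilde x-\Delta\tilde z|^2}{2\gamma^2}
\le\frac{|\Delta c|^2}{2\gamma}+\frac{|\Delta d|^2}{2\gamma^2}+\frac14\sum_jw_j(\Delta\tilde b_j)^2 .
\]
The left side is at least $\gamma|\Delta\tilde z|^2/4$. Therefore
\begin{equation}\label{eq:lip}
|\Delta\tilde z|^2\le\frac{2|\Delta c|^2}{\gamma^2}+\frac{2|\Delta d|^2}{\gamma^3}+\frac1\gamma\sum_jw_j(\Delta\tilde b_j)^2 .
\end{equation}

We draw two conclusions from \eqref{eq:lip}. First, if $j$ is light, then changing $U_j$ alone moves $\tilde z$ by at most $\gamma$. Second, $\tilde z$ is a Lipschitz function of $(c,d,U)$, with squared constant at most $\gamma^{-5}\kappa^{-2}=4/(p^2\gamma^9)$. By the law of total variance, every $1$-Lipschitz function of $(c,d,U)$ has variance at most $\sigma^2+1\le2\sigma^2$. Hence $\tilde z$ has spread at most $s=3\sigma/(p\gamma^{9/2})$, and $s/\gamma\le D$. We apply Theorem~\ref{thm:recurrence} to $Z=\tilde z$ with $\eta=\gamma^2$, and write $B=B(\tilde z)$.

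\paragraph{Step 4: Comparison with the full problem.}
We first bound the multiplier mass on the constraints with $t_j>5\gamma$. There are three kinds.

\emph{Heavy constraints.} If $t_j>5\gamma$, then $H(t_j)\ge3\gamma^2$. By \eqref{eq:budget}, the expected number of heavy $j$ with $t_j>5\gamma$ is at most $\gamma^2n$. By Cauchy--Schwarz and \eqref{eq:prices}, their expected multiplier mass is at most $\gamma n$.

\emph{Constraints with $T_j\cap B\ne\emptyset$.} Their multiplier mass is at most $\sum_{u\in B}\lambda_u$. Since $\E|B|\le\gamma^2n$, its expectation is again at most $\gamma n$.

\emph{Light constraints with $T_j\cap B=\emptyset$.} Define the deterministic set
\[
J=\{j\text{ light}:\ \p(g_j(\tilde z)>3\gamma)\ge\rho\}.
\]
Suppose that for some outcome a light constraint $j$ has $t_j>5\gamma$ and $T_j\cap B=\emptyset$. For that outcome, $g_j(\tilde z)>5\gamma$. By Theorem~\ref{thm:recurrence}(b) and (R1), an independent copy $z'$ has $g_j(z')>3\gamma$ with probability at least $\rho$. Hence $j\in J$, and the expected multiplier mass of the third kind is at most $\sum_{j\in J}q_j$.

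To bound this sum, fix $j\in J$ and replace $U_j$ by an independent copy. With probability at least $\rho u_0$, the old solution has $g_j(\tilde z)>3\gamma$ and the new value of $U_j$ is at most $u_0$. In that case the solution moves by at most $\gamma$, and the new smoothed limit is at most $\gamma$ by \eqref{eq:tight}. The new value of $t_j$ thus exceeds $\gamma$. Resampling does not change the distribution of the inputs, so $\E H(t_j)\ge\rho u_0\gamma^2/2$. Now \eqref{eq:budget} gives
\[
\sum_{j\in J}\frac{\gamma^3q_j}{\tau}\cdot\frac{\rho u_0\gamma^2}{2}\le3n,
\qquad\text{that is,}\qquad
\sum_{j\in J}q_j\le\gamma n .
\]

Adding the three kinds, we have
\begin{equation}\label{eq:mass}
\E\sum_jy_j\mathbf 1\{t_j>5\gamma\}\le3\gamma n .
\end{equation}
Use \eqref{eq:two} when $t_j>5\gamma$, and (R1) otherwise, to get
\[
g_j(\tilde x+d)-b_j\le2\cdot\mathbf 1\{t_j>5\gamma\}+5\gamma+(\tilde b_j-b_j)+\sum_{u\in T_j}|r_u| .
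\]
Insert this into \eqref{eq:lagrange} at $x=\tilde x$. The last term contributes $\sum_u\lambda_u|r_u|$, whose expectation is at most $3\gamma n$ by \eqref{eq:prices} and \eqref{eq:budget}. Together with \eqref{eq:mass}, \eqref{eq:prices} and \eqref{eq:smooth}, this gives
\begin{equation}\label{eq:upper}
\E\bigl[v-f(\tilde x,\omega)\bigr]\le(6+5+2+3)\gamma n=16\gamma n .
\end{equation}

\paragraph{Step 5: Comparison with the pooled problem.}
Fix $(c,d,U)$, which is independent of the samples. Put $\zeta=r/\gamma^2$. The optimality conditions for $G$ provide subgradients $a_j\in\partial g_j(\tilde z)$ such that
\begin{equation}\label{eq:kkt}
\zeta=\sum_jw_jh_ja_j,\qquad
\tilde x\in\operatorname*{argmin}_{x\in X}\ f(x,\omega)+\frac\gamma2|x|^2+\ip{\zeta}{x}.
\end{equation}
By (R1), $a_j$ is supported on $T_j$ and its entries lie in $[-1,1]$. Define
\[
\hat w_j=\frac{w_j}{q_j}\cdot\frac1M\sum_{i=1}^My_j(\omega_i),\qquad e=\sum_j(\hat w_j-w_j)h_ja_j ,
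\]
with $\hat w_j=w_j=0$ if $q_j=0$. Each coordinate $e_u$ is a centered average of $M$ i.i.d.\ terms, and the $i$th term before centering has absolute value at most $\beta\lambda_u(\omega_i)$. Taking expectations over the samples gives
\begin{equation}\label{eq:variance}
\E|e|^2\le\beta^2n/M .
\end{equation}

Let $S$ be any set that contains the supports of $y(\omega_1),\dots,y(\omega_M)$, so that $\hat w$ is supported on $S$. For $j\in S$, feasibility of $x_S$ and convexity give
\[
0\ge g_j(x_S+d)-\tilde b_j\ge t_j+\ip{a_j}{x_S-\tilde x+r}.
\]
Multiply by $\hat w_jh_j\ge0$ and sum over $j$. Since $h_jt_j\ge0$, we obtain $\ip{\zeta+e}{x_S-\tilde x+r}\le0$. Since $\ip{\zeta}{r}\ge0$, it follows that
\[
\ip{\zeta}{x_S-\tilde x}\le|e|\,(2\sqrt n+|r|).
\]
The second condition in \eqref{eq:kkt} now implies
\[
f(\tilde x,\omega)-v_S\le\frac{\gamma n}2+|e|\,(2\sqrt n+|r|).
\]
Take expectations, first over the samples using \eqref{eq:variance}, and then over $(c,d,U)$ using $\E|r|\le\sqrt n$. This yields
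\begin{equation}\label{eq:lower}
\E\bigl[f(\tilde x,\omega)-v_S\bigr]\le\frac{\gamma n}{2}+\frac{3\beta n}{\sqrt M}.
\end{equation}

Our choice of constants satisfies
\[
\frac{9\beta^2}{\gamma^2}=\frac{1296}{\rho^2p^2\gamma^{24}}\le D^{2\cdot8^k+5}\le D^{3\cdot8^k}\le M(\epsilon),
\]
where the last step uses $D\le(18k\sigma/(p\epsilon))^6$. The last term of \eqref{eq:lower} is therefore at most $\gamma n$. Adding \eqref{eq:upper} and \eqref{eq:lower} gives $\E[v-v_S]\le18\gamma n=\epsilon n$.

Finally, $x^*$ is feasible for the problem that $x_S$ solves. If $f_0$ is $\nu$-strongly convex, then $v-v_S\ge\frac\nu2|x^*-x_S|^2$ in the original scaling, and \eqref{eq:solution} follows. \qed

\subsection{Proof of Theorem~\ref{thm:stop}}

The set tested in round $i$ is independent of that round's window, and $(v-v_S)/n\in[0,\Delta]$. By Hoeffding's inequality, the window average differs from $\Gap(S)$ by more than $\alpha/4$ with probability at most $2(\delta/4)^{2^i}$. These probabilities sum to at most $2\delta/3$. Outside these events, the algorithm stops only if $\Gap(S)\le\alpha$, and it does stop once $\Gap(S)\le\alpha/2$.

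Now suppose that the system is regular, and let $M_0=M(\min\{1,\alpha/(4\Lambda)\})$. By Theorem~\ref{thm:main} and Markov's inequality, the pool of $M_0$ samples has gap at most $\alpha/2$ with probability at least $1/2$. Split the first $N=M_0\lceil\log_2(3/\delta)\rceil$ samples into batches of size $M_0$. The gap is monotone in $S$, so $\Gap(S_N)\le\alpha/2$ with probability at least $1-\delta/3$. Round $i$ tests the pool of $(2^i-1)W_0$ samples. The first round in which this number is at least $N$ ends after at most $4N+3W_0$ samples in total. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}

In all three examples, $b=0$ and $c=0$.

\paragraph{Part (a).}
Let $n=k$, $X=\{0\}^{k-1}\times[-1,1]$ and $f_0(x)=x_k/2$. Let $d=(\xi,0)$ with $\xi$ uniform on $[-1,1]^{k-1}$. Put $h=4k\sqrt\epsilon<1$, and take a finite set $\Gamma\subset[-1,1]^{k-1}$ that comes within distance $h/4$ of every point of the cube. For each $a\in\Gamma$, and with $z=(z',z_k)$, impose the affine constraint
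\[
g_a(z)=\frac12\Bigl(\frac{|z'|^2-|z'-a|^2}{2(k-1)}-z_k\Bigr)\le0 .
\]
Almost surely only the constraint of the point nearest to $\xi$ is active, and its multiplier is $1$. So the system is $(k,1,1,1)$-regular, and $|S_M|\le M\le h^{-(k-1)}/2$.

A ball of radius $h$ has probability at most $h^{k-1}$. Thus $\dist(\xi,S_M)>h$ with probability at least $1/2$. In that event, the optimal $x_k$ of the pooled problem is smaller than that of the full problem by at least $(h^2-h^2/16)/(2(k-1))$. Hence $\Gap(S_M)\ge15h^2/(128k^2)>\epsilon$.

\paragraph{Part (b).}
Index the variables by $u\in\{0,1\}^r$. Let $X=[-1,1]^n$ and $f_0(x)=|x|^2/2$. Choose $i\in[r]$ uniformly at random and set $d_u=u_i$ for all $u$. For every edge $\{u,u'\}$ of the cube with $u\ge u'$, impose $(z_u-z_{u'}-1/2)/2\le0$.

The optimal solution is $x_u=-1/4$ if $u_i=1$, and $x_u=1/4$ otherwise. Its value is $n/32$. The active constraints are exactly the edges in direction $i$, each with multiplier $1/2$. With probability at least $1-M/r$, direction $i$ occurs in no sample. Then $x=0$ is feasible for the pooled problem, whose value is $0$.

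\paragraph{Part (c).}
Let $n=2N$, let $X=\{(0,\dots,0,t,\dots,t):|t|\le1\}$ with $N$ entries of each kind, and let $f_0=Nt$. For $u\le N$, impose $(z_u-z_{N+u})/2\le0$ and set $d_u=\min\{1,E_u/\ln N\}$, where the $E_u$ are independent standard exponential variables. The other entries of $d$ are zero. The spread of $d$ is at most $2/\ln N\le1$.

We have $v=N\max_{u\le N}d_u$, with a multiplier of $2N$ on one maximizing constraint. So $\frac1n\sum_u\lambda_u=2$ and $\E v\ge(1-1/e)N$. An active set has expected size at most $1+N\,\p(E_1\ge\ln N)=2$. The maximum of $\ell$ standard exponential variables has mean at most $1+\ln\ell$. By Jensen's inequality,
\[
\E v_{S_M}\le N\,\frac{1+\ln(2M)}{\ln N}\le\bigl(\tfrac14+o(1)\bigr)N .
\]
The expected gap is therefore at least $1/8$ for large $n$. \qed

\section{Applications}\label{sec:applications}

\subsection{Security-constrained optimal power flow}

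Consider DC optimal power flow with security against the loss of any single line. Let $x$ collect the generator outputs and line flows of an operating point that is balanced for the forecast load, in units for which all relevant values lie in $[-1,1]$. The set $X$ contains the balance and flow equations. A load deviation $\xi$, shared among the generators by fixed participation factors, adds a vector $d$ that is linear in $\xi$. The actual operating point is $x+d$. A convex quadratic cost of $x+d$ has the form $f_0(x)+\ip{c}{x}$ up to an additive constant, with $c$ also linear in $\xi$.

Generator and line limits each involve one coordinate of $x+d$. The flow on line $l$ after the loss of line $l'$ is a linear combination of the two pre-contingency flows. After each row is scaled, (R1) holds with $k=2$. For independent uniform or clipped normal deviations on a unit scale, (R2) holds with $\sigma$ controlled by the operator norm of $\xi\mapsto(c,d)$. The number $\Lambda$ bounds the root mean square of the total shadow price carried by a line or generator.

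Consider any family of feasible networks along which $\sigma$ and $\Lambda$ stay bounded. By Theorem~\ref{thm:main}, a fixed number of solved instances gives a fixed gap per variable throughout the family. In the nondegenerate case, the pooled problem has linearly many of the quadratically many contingency constraints. Whether $\sigma$ and $\Lambda$ stay bounded depends on the networks, and we have not tested this on benchmarks.

\subsection{Stochastic matching}

Let $\mu(\cdot)$ denote the size of a maximum matching.

\begin{cor}\label{cor:matching}
Let $G$ be a bipartite graph, and let $\mathcal G$ contain each edge independently with probability at least $p$. For every $\epsilon\in(0,1)$, there is a subgraph $S$ of maximum degree at most $(2/(\epsilon p))^{C}$, where $C$ is an absolute constant, such that
\[
\E\,\mu(S\cap\mathcal G)\ge(1-\epsilon)\,\E\,\mu(\mathcal G).
\]
\end{cor}

\begin{proof}
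We first treat a bipartite multigraph on $n$ vertices, with additive error. Minimize $\sum_ux_u$ over $[0,1]^n$ subject to $(1-x_u-x_{u'})/2\le b_e$ for each edge $e=uu'$, where $b_e=0$ if $e\in\mathcal G$ and $b_e=1$ otherwise. By K\H{o}nig's theorem, $v=\mu(\mathcal G)$ and $v_S=\mu(S\cap\mathcal G)$. Twice the indicator vector of a maximum matching is a multiplier vector, so the system is $(2,1,p,2)$-regular. By Theorem~\ref{thm:main}, some union of $M(\epsilon')$ matchings loses at most $2\epsilon'n$ in expectation. Its maximum degree is at most $M(\epsilon')$.

To make the error relative, we use the vertex contraction idea of \citet{assadi}. Let $\bar\mu=\E\mu(\mathcal G)$. We may assume that $G$ has an edge, so $\bar\mu\ge p$. Deleting an edge lowers $\mu$ by at most one, and does so for at most $\mu$ edges. The Efron--Stein inequality thus gives $\Var\mu(\mathcal G)\le\bar\mu$, or equivalently $\E[\mu(\mu-1)]\le\bar\mu^2$.

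Assign the vertices on each side independently and uniformly to $N=\lceil4\bar\mu/\epsilon\rceil$ buckets, and contract each bucket, keeping parallel edges. An edge of a matching of size $\mu$ shares a bucket with another edge of the matching with probability at most $2(\mu-1)/N$. Some assignment therefore lowers the expected matching size by at most $2\bar\mu^2/N\le\epsilon\bar\mu/2$.

The contracted multigraph has $n=2N\le10\bar\mu/(\epsilon p)$ vertices. Applying the first paragraph with $\epsilon'=\epsilon^2p/40$ loses at most a further $\epsilon\bar\mu/2$. Undoing the contraction preserves matchings and does not increase degrees.
\end{proof}

The results of \citet{bdh} and \citet{azarmehr} also cover non-bipartite graphs, which Corollary~\ref{cor:matching} does not. In the other direction, the first paragraph of the proof applies, with additive error and linear programming duality in place of K\H{o}nig's theorem, to fractional matchings in hypergraphs of any fixed rank.

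\section{Conclusion}\label{sec:conclusion}

Learning from active sets does not require a system to have few operating modes. For sparse convex programs with weakly dependent inputs and bounded prices, the constraints seen in a size-independent number of samples form a relaxation with a small gap per variable, even when the number of likely active sets is exponential. The reason is that sparse constraints respond only to local patterns in the solution, and almost all of these patterns recur.

Several questions remain. The exponent of $1/\epsilon$ lies between order $k$ and order $8^k$, and its true value for $k=2$ is of practical interest. It would also be useful to turn the pooled solution into an exactly feasible one at low cost, and to treat inputs with a few system-wide factors, which have large spread.

\end{document}
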